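# A short convergence proof, under corrected hypotheses, for stochastic mathematical programs with hybrid equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C30, 90C33

**Keywords:** Hybrid equilibrium constraints; Sample average approximation; Fischer–Burmeister function; Convergence; Counterexample

**Abstract.** This paper revisits the smoothing and penalty sampling method of Liu, Zhang and Lin for programs whose wait-and-see constraint is uniformly strongly monotone. Their main theorem, on limits of stationary points, is false as printed, and a short proof of a corrected version is given. Suppose that the probability space is nonatomic and that the function values, their derivatives and certain products of derivatives have integrable bounds. Then limits of stationary points with bounded penalized values almost surely satisfy a Fritz John condition, formed with componentwise generalized Jacobians and the closure of the normal cone mapping. They are weakly stationary if that mapping is closed at the limit and either the multiplier estimates are bounded or a constraint qualification holds. The same two lemmas give the original theorem on global solutions, once its tacit feasibility and domination assumptions are stated. Counterexamples explain the corrections.

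## 1. Introduction

A mathematical program with equilibrium constraints has a complementarity system or a variational inequality among its constraints [2]. When the data are random, the equilibrium may be fixed before the uncertainty is resolved ("here-and-now" [3]) or afterwards ("wait-and-see" [4,5]). Liu, Zhang and Lin [1] combined the two cases in the stochastic mathematical program with hybrid equilibrium constraints (SMPHEC)

$$
\begin{aligned}
\min\ \ &\mathbb E[f(w,z(\xi),\xi)]\\
\text{s.t.}\ \ &w=(x,y)\in W:=X\times\mathbb R^m,\\
&0\le y\perp \mathbb E[G(w,z(\xi),\xi)]\ge0,\\
&0\le z(\xi)\perp H(w,z(\xi),\xi)\ge0\quad\text{for a.e. }\xi .
\end{aligned}\tag{1.1}
$$

Here $X\subset\mathbb R^n$ is nonempty and closed, $z(\xi)\in\mathbb R^s$, and $\xi$ is a random vector with values in $\Xi\subset\mathbb R^d$. Their method smooths both complementarity systems, samples the expectations, and penalizes the here-and-now residual $\Psi^N$ by $\rho_N\|\Psi^N\|^2$. They state that global solutions converge [1, Theorem 5.1]. Their main result is that stationary points $w^N$ with bounded penalized values accumulate only at weak generalized Clarke stationary points [1, Theorem 5.3].

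**The main result cannot be proved as printed.** It fails already for $X=[-1,1]$, $f=x+y$, $G=-x^2$ and $H=z$ (Example 5.1). The argument in [1] needs four facts that its hypotheses do not supply.

1. The multiplier estimates $2\rho_N\Psi^N(w^N)$ are bounded. The hypotheses bound only $\rho_N\|\Psi^N(w^N)\|^2$.
2. The Clarke normal cone mapping of $X$ is closed at the limit point.
3. The product $\|\nabla_wH\|\,\|\nabla_z(f,G)\|$ has an integrable bound. The hypotheses bound each factor separately.
4. The values of $f$ and $G$ are locally dominated, as the uniform law of large numbers applied to them requires.

With these facts granted, and with generalized Jacobians formed componentwise (Remark 4.1), we prove the whole conclusion of the main theorem. A constraint qualification may replace the first fact, and a Fritz John version needs neither of the first two. For a feasible problem, the theorem on global solutions needs only the fourth.

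We know of no earlier proof for this model other than that of [1]. It uses a Lipschitz implicit function theorem from [5], a uniform law of large numbers, measurability and upper semicontinuity of generalized Jacobians, and a convergence theorem for sampled generalized equations from [6]. We replace all of these by two short lemmas, proved in full. Beyond elementary analysis, we use only Brouwer's theorem, the scalar strong law of large numbers and Aumann's convexity theorem. The last is also used in [1].

The individual ideas have precedents. Lemma 4.1 is a form of the graphical law of large numbers [7,8]. Its proof combines Wald's envelope argument [9] with support functions, which are used for related purposes in [10–12]. Limit sets of smoothed gradients are a standard object [13]. Lemma 3.1 rests on Kanzow's description of the zeros of the smoothing function [14] and on standard fixed point and monotonicity arguments [15]. The normalization of penalty multipliers goes back to McShane [16]; see [17] for another penalized sampling method for here-and-now problems. Our contribution is the short route through these ideas and the correction of the statement.

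Section 2 collects notation, and Section 3 describes the method. Section 4 proves convergence, and Section 5 contains the counterexamples.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\nabla$ for the transposed Jacobian. Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, let $\mathbb E_N[g(\xi)]:=\frac1N\sum_{\ell=1}^Ng(\xi^\ell)$. A function $g(v,\xi)$ is *locally dominated* on $V$ if, on each bounded subset of $V$, its norm is bounded by an integrable function of $\xi$.

Let $\mathcal N_X$ be the Clarke normal cone of $X$, and put $\mathcal N(x):=\mathcal N_X(x)\times\{0\}\subset\mathbb R^{n+m}$. Let $\overline{\mathcal N}(x)$ be the set of limits of vectors $\eta^k\in\mathcal N(x^k)$ with $X\ni x^k\to x$. For convex $X$ we have $\overline{\mathcal N}=\mathcal N$.

The expectation of a random set is the set of expectations of its integrable selections.

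**Lemma 2.1** (Aumann [18]; see [19, Section 8.6]). *Let $L$ be a random nonempty compact subset of $\mathbb R^p$ on a nonatomic probability space. Suppose that $\operatorname{dist}(\gamma,L)$ is measurable for each $\gamma\in\mathbb R^p$ and that $L$ is bounded by an integrable function. Then $\mathbb E[L]$ is compact and convex, and*

$$\max_{\gamma\in\mathbb E[L]}u^T\gamma=\mathbb E\Big[\max_{\gamma\in L}u^T\gamma\Big],\qquad u\in\mathbb R^p .$$

For $\mu\ge0$, let $\phi(a,b;\mu):=a+b-\sqrt{a^2+b^2+\mu^2}$ be the smoothed Fischer–Burmeister function. It acts on vectors componentwise. Clearly $\phi(a,b;\mu)\le\min\{a,b\}$. Squaring and the triangle inequality give, respectively,

$$\phi(a,b;\mu)=0\iff a\ge0,\quad b\ge0,\quad 2ab=\mu^2,\tag{2.1}$$

$$|\phi(a,b;\mu)-\phi(a,b';0)|\le2|b-b'|+\mu .\tag{2.2}$$

For vectors $a$ and $b$, let $\mathcal D(a,b,\mu)$ be the set of pairs $(A,B)$ of diagonal matrices such that, for each $i$,

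$$(1-A_{ii})^2+(1-B_{ii})^2\le1,\qquad \sqrt{a_i^2+b_i^2+\mu^2}\;(1-A_{ii},\,1-B_{ii})=(a_i,b_i).\tag{2.3}$$

For $\mu>0$, its only element is the pair of partial derivatives of $\phi$. For $\mu=0$, it is the set of generalized derivatives in [1, (5.10)–(5.11)]. By (2.3), the entries $A_{ii}$ and $B_{ii}$ lie in $[0,2]$ and are not both zero, and $\mathcal D$ has a closed graph.

## 3. Approximation method for SMPHEC

After discarding a null set of values of $\xi$, we assume throughout the following conditions. Both are contained in the setting of [1].

**(A1)** The functions $f$, $G$ and $H$ are continuously differentiable in $(w,z)$ and continuous in $\xi$.

**(A2)** There is $\sigma>0$ such that, for all $w\in W$, $\xi\in\Xi$ and $z,z'\in\mathbb R^s$,

$$(z-z')^T\big(H(w,z,\xi)-H(w,z',\xi)\big)\ge\sigma\|z-z'\|^2 .$$

**Lemma 3.1.** *Let $w\in W$, $\xi\in\Xi$, $\mu\ge0$ and $c:=\sqrt{s/(2\sigma)}$.*

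(i) *The equation $\phi(z,H(w,z,\xi);\mu)=0$ has exactly one solution $z(w,\xi;\mu)$. It is continuous in $(w,\mu)$ and in $\xi$, and $\|z(w,\xi;\mu)-z(w,\xi;0)\|\le c\mu$.*

(ii) *At this solution, for every $(C,D)\in\mathcal D(z,H,\mu)$, the matrix $K:=C+\nabla_zH\,D$ is nonsingular and $\|DK^{-1}\|\le1/\sigma$.*

**Proof.** (i) Write $h(z):=H(w,z,\xi)$ and $\Phi(z):=\phi(z,h(z);\mu)$. Let $\Pi$ be the projection onto $[0,R]^s$, where $R>0$. Brouwer's theorem gives a point $z=\Pi(z-\Phi(z))$. Thus $\Phi_i(z)\le0$ if $z_i>0$, and $\Phi_i(z)\ge0$ if $z_i<R$.

Since $\Phi_i(z)\le z_i$, we have $\Phi_i(z)\le0$ for every $i$. Hence $2z_ih_i(z)\le\mu^2$, trivially if $h_i(z)\le0$ and by squaring otherwise. By (A2),

$$\sigma\|z\|^2-\|h(0)\|\,\|z\|\le z^Th(z)\le s\mu^2/2 .$$

For large $R$ this forces $\|z\|<R$, and so $\Phi(z)=0$.

Now let $z$ be any solution, and let $z'$ be a solution for $(w',\xi',\mu')$, with corresponding map $h'$. By (2.1) and the arithmetic–geometric mean inequality, $z_ih_i'(z')+z_i'h_i(z)\ge\mu\mu'$. Therefore

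$$(z-z')^T\big(h(z)-h'(z')\big)\le s(\mu-\mu')^2/2 .$$

Applying (A2) to $h'$, we obtain

$$\sigma\|z-z'\|^2\le\|z-z'\|\,\|h'(z)-h(z)\|+s(\mu-\mu')^2/2 ,$$

and hence

$$\|z-z'\|\le\sigma^{-1}\|h'(z)-h(z)\|+c\,|\mu-\mu'| .$$

This gives uniqueness, continuity and the stated bound.

(ii) By (A2), $e^T\nabla_zH\,e\ge\sigma\|e\|^2$ for all $e$. Since $DC$ is diagonal and nonnegative, $(Du)^TKu\ge\sigma\|Du\|^2$. Thus $\sigma\|Du\|\le\|Ku\|$ for all $u$. If $Ku=0$, then $Du=0$, so $Cu=0$ and $u=0$. Both claims follow. □

Put $\hat f(w,\xi;\mu):=f(w,z(w,\xi;\mu),\xi)$, and define $\hat G$ in the same way. These functions are continuous in $(w,\mu)$ and measurable in $\xi$. Our last standing assumption is the one used tacitly in [1, (5.5)–(5.6)].

**(A3)** For some $\mu_0>0$, the functions $\hat f$ and $\hat G$ are locally dominated on $W\times[0,\mu_0]$.

Choose $\mu_N\in(0,\mu_0]$ and $\rho_N>0$ with $\mu_N\to0$ and $\rho_N\to\infty$. Define

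$$
\begin{aligned}
\theta(w)&:=\mathbb E[\hat f(w,\xi;0)], & \theta^N(w)&:=\mathbb E_N[\hat f(w,\xi;\mu_N)],\\
q(w)&:=\mathbb E[\hat G(w,\xi;0)], & q^N(w)&:=\mathbb E_N[\hat G(w,\xi;\mu_N)],\\
\Psi(w)&:=\phi(y,q(w);0), & \Psi^N(w)&:=\phi(y,q^N(w);\mu_N).
\end{aligned}
$$

Then (1.1) becomes

$$\min\ \theta(w)\quad\text{s.t.}\quad w\in W,\quad\Psi(w)=0,\tag{3.1}$$

and the approximation problem of [1] is

$$\min\ Q^N(w):=\theta^N(w)+\rho_N\|\Psi^N(w)\|^2\quad\text{s.t.}\quad w\in W.\tag{3.2}$$

## 4. Convergence analysis

One lemma handles both function values and gradients. For gradients, the limit point has $\mu=0$ and lies outside the set on which they are defined.

**Lemma 4.1.** *Let $V\subset\mathbb R^k$. Let $g:V\times\Xi\to\mathbb R^p$ be continuous in $v$, measurable in $\xi$ and locally dominated. For $v$ in the closure of $V$, let $L(v,\xi)$ be the set of all limits of sequences $g(v^j,\xi)$ with $V\ni v^j\to v$. With probability one, the following hold for every $v$ and every sequence $V\ni v^N\to v$, where $N$ runs through any infinite set of indices.*

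(i) *If $v\in V$, then $\mathbb E_N[g(v^N,\xi)]\to\mathbb E[g(v,\xi)]$.*

(ii) *If the probability space is nonatomic, then the sequence $\mathbb E_N[g(v^N,\xi)]$ is bounded and its accumulation points lie in $\mathbb E[L(v,\xi)]$.*

**Proof.** Let $u\in\mathbb Q^p$, and let $U$ be an open ball with rational center and radius that meets $V$. Put

$$g_{u,U}(\xi):=\sup_{v'\in U\cap V}u^Tg(v',\xi).$$

The supremum may be taken over a countable dense subset, so $g_{u,U}$ is measurable. By domination it is integrable. With probability one, the strong law holds for all these countably many functions. Fix such a sample.

Given $v^N\to v$, choose such balls $U_j\ni v$ with radii tending to zero. Since $v^N\in U_j$ for large $N$,

$$\limsup_N u^T\mathbb E_N[g(v^N,\xi)]\le\mathbb E[g_{u,U_j}(\xi)]\quad\text{for each }j.$$

For almost every $\xi$, the function $g(\cdot,\xi)$ is bounded near $v$. Hence $L(v,\xi)$ is nonempty and compact, and $g_{u,U_j}(\xi)\to\max_{\gamma\in L(v,\xi)}u^T\gamma$. Dominated convergence gives

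$$\limsup_N u^T\mathbb E_N[g(v^N,\xi)]\le\mathbb E\Big[\max_{\gamma\in L(v,\xi)}u^T\gamma\Big].\tag{4.1}$$

Taking $u=\pm e_i$ shows that the averages are bounded. It also proves (i), because in that case $L(v,\xi)=\{g(v,\xi)\}$.

For (ii), note that $\operatorname{dist}(\gamma,L(v,\xi))=\lim_j\inf_{v'\in U_j\cap V}\|\gamma-g(v',\xi)\|$ is measurable. By Lemma 2.1, the right side of (4.1) is the support function of the compact convex set $\mathbb E[L(v,\xi)]$. An accumulation point outside this set could be strictly separated from it by a rational $u$, contrary to (4.1). □

Apply (i) to $(\hat f,\hat G)$ on $W\times[0,\mu_0]$. With probability one, whenever $W\ni w^N\to w$ along a subsequence,

$$\theta^N(w^N)\to\theta(w),\qquad q^N(w^N)\to q(w),\qquad\Psi^N(w^N)\to\Psi(w).\tag{4.2}$$

Since $\rho_N\to\infty$, it follows that

$$\sup_NQ^N(w^N)<\infty\ \Longrightarrow\ \Psi(w)=0.\tag{4.3}$$

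### 4.1. Convergence of global optimal solutions

**Theorem 4.1.** *Assume (A1)–(A3) and that (3.1) is feasible. Suppose that $\|\nabla_zG\|\le\delta(\xi)$ on $W\times\mathbb R^s$ with $\delta$ integrable, that $\rho_N\mu_N^2\to0$, and that for each feasible $w$,*

$$\sqrt{\rho_N}\,\big(\mathbb E_N[\hat G(w,\xi;0)]-q(w)\big)\to0\quad\text{with probability one.}\tag{4.4}$$

*Then, with probability one, every accumulation point of global optimal solutions $w^N$ of (3.2) is a global optimal solution of (3.1).*

**Proof.** Let $w$ be feasible, so that $\Psi(w)=0$. By (2.2), the mean value inequality and Lemma 3.1(i),

$$\|\Psi^N(w)\|\le2\big\|\mathbb E_N[\hat G(w,\xi;0)]-q(w)\big\|+\big(2c\,\mathbb E_N[\delta(\xi)]+\sqrt m\big)\mu_N .$$

Hence $\rho_N\|\Psi^N(w)\|^2\to0$ and $Q^N(w)\to\theta(w)$ with probability one. Fix a sample for which (4.2) holds and for which this limit holds at every point of a fixed minimizing sequence $\{\bar w^k\}$ of (3.1).

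Let $w^N\to w^*$ along a subsequence. For each $k$,

$$\theta^N(w^N)\le Q^N(w^N)\le Q^N(\bar w^k)\to\theta(\bar w^k).$$

By (4.3), $w^*$ is feasible. By (4.2), $\theta(w^*)\le\theta(\bar w^k)$ for all $k$, so $w^*$ is optimal. □

Condition (4.4) is assumed in [1, (5.2)]. The condition $\rho_N\mu_N^2\to0$ is weaker than the boundedness of $\rho_N\mu_N$ assumed in [1, (5.1)].

### 4.2. Convergence of stationary points

Let $F:=(f,G)$. With all functions evaluated at $z=z(w,\xi;\mu)$, define the set of $(n+m)\times(1+m)$ matrices

$$\mathcal J(w,\xi;\mu):=\big\{\nabla_wF-\nabla_wH\,D\,(C+\nabla_zH\,D)^{-1}\nabla_zF\ :\ (C,D)\in\mathcal D(z,H,\mu)\big\}.$$

For $\mu>0$ it has a single element $J(w,\xi;\mu)$, which is continuous in $(w,\mu)$ and measurable in $\xi$. This is the derivative of $(\hat f,\hat G)$ in $w$ given by the classical implicit function theorem.

**Definition 4.1.** For a feasible point $w^*$ of (3.1), consider the system

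$$
\begin{gathered}
0\in J^*\binom{t}{B\alpha}+\binom{0}{A\alpha}+\mathcal N(x^*),\\
J^*\in\mathbb E[\mathcal J(w^*,\xi;0)],\qquad(A,B)\in\mathcal D(y^*,q(w^*),0),\qquad\alpha\in\mathbb R^m .
\end{gathered}\tag{4.5}
$$

We call $w^*$ *weakly stationary* if (4.5) has a solution with $t=1$. The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at $w^*$ if every solution with $t=0$ has $\alpha=0$.

**Definition 4.2** ([1, Definition 5.2]). A point $w^N\in W$ is *stationary* for (3.2) if

$$0\in\mathbb E_N[J(w^N,\xi;\mu_N)]\binom{1}{B^N\lambda^N}+\binom{0}{A^N\lambda^N}+\mathcal N(x^N),\tag{4.6}$$

where $\lambda^N:=2\rho_N\Psi^N(w^N)$ and $(A^N,B^N)\in\mathcal D(y^N,q^N(w^N),\mu_N)$.

The main result can now be stated.

**Theorem 4.2.** *Assume (A1)–(A3), that the probability space is nonatomic, and that*

$$\|\nabla_wF\|+\|\nabla_wH\|\,\|\nabla_zF\|\le\tau(\xi)\quad\text{on }W\times\mathbb R^s\tag{4.7}$$

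*with $\tau$ integrable. With probability one, the following hold whenever $w^N$ is stationary for (3.2), $\sup_NQ^N(w^N)<\infty$, and $w^N\to w^*$ along a subsequence.*

(i) *The point $w^*$ is feasible. System (4.5), with $\overline{\mathcal N}(x^*)$ in place of $\mathcal N(x^*)$, has a solution with $t\ge0$ and $(t,\alpha)\ne0$.*

(ii) *Suppose also that $\overline{\mathcal N}(x^*)=\mathcal N(x^*)$, and that either $\{\lambda^N\}$ is bounded along the subsequence or NNAMCQ holds at $w^*$. Then $w^*$ is weakly stationary.*

**Proof.** By Lemma 3.1(ii) and (4.7), $\|J\|\le(1+1/\sigma)\tau(\xi)$. So Lemma 4.1 applies to $g=J$ on $V=W\times(0,\mu_0]$. Fix a sample for which its conclusion and (4.2) hold. By (4.3), $w^*$ is feasible.

We first note that

$$L((w^*,0),\xi)\subset\mathcal J(w^*,\xi;0).\tag{4.8}$$

Indeed, along any sequence in $V$ tending to $(w^*,0)$, the solution $z$ tends to $z(w^*,\xi;0)$. Hence $H$ and the derivatives of $F$ and $H$ converge to their values there. A subsequence of the pairs $(C,D)$ converges to an element of $\mathcal D(z,H,0)$. The limit of $C+\nabla_zH\,D$ is nonsingular by Lemma 3.1(ii), so the inverses converge as well. This proves (4.8).

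By Lemma 4.1(ii), (4.8), (4.2) and compactness, we may pass to a further subsequence along which

$$
\begin{gathered}
\mathbb E_N[J(w^N,\xi;\mu_N)]\to J^*\in\mathbb E[\mathcal J(w^*,\xi;0)],\\
(A^N,B^N)\to(A,B)\in\mathcal D(y^*,q(w^*),0),\qquad
\frac{(1,\lambda^N)}{\|(1,\lambda^N)\|}\to(t,\alpha).
\end{gathered}
$$

Dividing (4.6) by $\|(1,\lambda^N)\|$ and taking the limit proves (i). Either alternative in (ii) forces $t>0$, and division by $t$ proves (ii). □

**Remark 4.1.** The stationarity condition [1, (5.8)] uses the set $\mathcal A=-\partial_w\Phi\,[\partial_z\Phi]^{-1}$, where $\Phi=\phi(z,H;0)$. We form these generalized Jacobians componentwise, as is done for $\partial_w\Phi$ in the proof of [1, Theorem 5.2]. They are then the sets $\{\nabla_wH\,D\}$ and $\{C+\nabla_zH\,D\}$ with $(C,D)\in\mathcal D(z,H,0)$. Thus weak stationarity implies [1, (5.8)], with a single pair $(C,D)$ serving in both factors and for both $f$ and $G$.

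The proof actually places $J^*$ in $\mathbb E[L((w^*,0),\xi)]$. So the conclusion also holds for any other closed-valued reading of $\mathcal A$ that has the upper semicontinuity asserted in [1, Theorem 5.2(i)]. It fails for the partial Clarke Jacobians of the vector function $\Phi$ (Example 5.5).

**Remark 4.2.** In [1, Theorem 5.3], the derivatives $\nabla_wH$, $\nabla_wF$ and $\nabla_zF$ are bounded by multiples of an integrable function $\delta$. These bounds imply (4.7) if $\delta^2$ is integrable, or if one of $\nabla_wH$ and $\nabla_zF$ is bounded.

If $X$ is convex, these bounds and (4.7) also imply (A3), provided that the expectations in (3.1) are finite at one point $w^0\in W$. Indeed, by the mean value inequality, $(\hat f,\hat G)(w,\xi;\mu)$ differs from $(\hat f,\hat G)(w^0,\xi;0)$ by at most $(1+1/\sigma)\tau(\xi)\|w-w^0\|+c\mu\sup_z\|\nabla_zF(w^0,z,\xi)\|$.

## 5. Counterexamples

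In this section $m=1$, $\rho_N=\sqrt N$ and $\mu_N=1/N$. The variable $\xi$ has density $2\xi^{-3}$ on $[1,\infty)$, so $\mathbb E[\xi]<\infty=\mathbb E[\xi^2]$.

Examples 5.1–5.3 satisfy all the printed hypotheses of [1, Theorem 5.3], and each violates just one requirement of Theorem 4.2(ii). In these examples $\mathcal A$ is a singleton at the limit point under every reading, so weak stationarity coincides with [1, (5.8)].

**Example 5.1** (Multipliers). Let $X=[-1,1]$, $f=x+y$, $G=-x^2$ and $H=z$. Since $\Psi^N\le y$,

$$Q^N(x,y)\ge-1+y+\min\{y,0\}^2,\qquad Q^N(0,0)=\rho_N\mu_N^2\le1 .$$

Thus (3.2) has global minimizers $w^N$. They are stationary and satisfy $Q^N(w^N)\le1$ and $|y^N|\le2$, so they have an accumulation point.

Every feasible point has $x=0$. There $\nabla G=0$ and $\mathcal N_X(0)=\{0\}$, so the first row of (4.5) reads $t=0$. The problem has no weakly stationary point.

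**Example 5.2** (Normal cone). Let $f=x_2$, $G=1$, $H=z$ and

$$X=\{x\in\mathbb R^3:\ x_3=x_1x_2\ \text{ or }\ x_3=-x_1x_2\},$$

a set that goes back to Rockafellar [20]. Each of its two smooth sheets has points off the other sheet arbitrarily near $(r,0,0)$. The Clarke tangent cone is the inner limit of the nearby tangent cones [21, Theorem 6.26]. At $(r,0,0)$ it is therefore the intersection of the planes $d_3=\pm rd_2$. Hence

$$\mathcal N_X(r,0,0)=\{0\}\times\mathbb R^2\quad(r\ne0),\qquad\mathcal N_X(0)=\{0\}^2\times\mathbb R .$$

The points $x^N=(1/N,0,0)$, $y^N=\mu_N^2/2$ are stationary, with $\lambda^N=0$ and $Q^N(w^N)=0$. Their limit is not weakly stationary, since $(0,-1,0)\notin\mathcal N_X(0)$.

**Example 5.3** (Product of derivatives). Let $X=[0,1]$, $f=\xi(\arctan z-2)$, $G=1$ and $H=z-1-\xi x$. All first derivatives in $(w,z)$ are bounded by $\xi$. Since $\hat f$ increases with $x$, the points $w^N=(0,\mu_N^2/2)$ minimize $Q^N$, with $\lambda^N=0$ and $Q^N(w^N)\le0$.

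At their limit, $z=1$ and $\mathcal J$ consists of one matrix, whose first entry is $\xi^2/2$. Thus $\mathbb E[\mathcal J]$ is empty, and (4.5) has no solution.

**Example 5.4** (Domination). Let $X=[0,1]$, $f=x+\arctan y$, $G=y-1+2x\xi^3e^{-x\xi}$ and $H=z$. Here $f$ is bounded on $W$ and $\nabla_zG=0$. For fixed $w\in W$, the function $G$ is bounded in $\xi$, so (4.4) holds by the law of the iterated logarithm. All the printed hypotheses of [1, Theorem 5.1] are met.

We have $q(0,y)=y-1$, and $q(x,y)=y-1+4e^{-x}$ for $x>0$. The feasible set consists of the point $(0,1)$ and the points $(x,0)$ with $0<x\le1$. So (3.1) has no optimal solution.

On the other hand, $\phi(y,y-1;1)\le\Psi^N\le y$. Hence $Q^N\to\infty$ as $|y|\to\infty$, uniformly in $x$ and $N$, while $Q^N(0,1)\le2$. Global minimizers of (3.2) therefore exist and have an accumulation point. Thus (A3) cannot be dropped from Theorem 4.1.

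**Example 5.5** (Generalized Jacobians). Let $X=[-1,1]$, $G=1$ and

$$H=(z_1-3x,\ z_2-17x),\qquad f=\frac{x}{57}-\frac{z_1}{3}+\frac{6z_2}{17}.$$

With $(k_1,k_2)=(3,17)$, we have $z_i=\frac12\big(k_ix+\sqrt{k_i^2x^2+2\mu^2}\big)$. At $x=-\mu/6$, the derivatives of $z_1$ and $z_2$ in $x$ are $1$ and $17/19$, so that of $\hat f$ vanishes. Thus $w^N=(-\mu_N/6,\mu_N^2/2)$ is stationary with $\lambda^N=0$. Its limit $0$ is weakly stationary by Theorem 4.2.

At the limit, the partial Clarke Jacobians of the vector function $\Phi$ are

$$\partial_x\Phi=\{-r(3,17):0\le r\le2\},\qquad\partial_z\Phi=\{\operatorname{diag}(d_1,d_2):|d_i-2|\le\sqrt2\}.$$

With these sets, the first row of [1, (5.8)] would read $0=\frac1{57}+r\big(\frac6{d_2}-\frac1{d_1}\big)$. This is impossible, because $d_2/d_1\le3+2\sqrt2<6$.

## 6. Conclusions

Under (A1)–(A3), the convergence analysis of the method of [1] reduces to a monotonicity estimate for the lower level and the scalar strong law for countably many envelopes. The printed theorem on stationary points is false. On a nonatomic space and under the product bound (4.7), limits of stationary points with bounded penalized values satisfy a Fritz John condition. The original conclusion follows when the normal cone mapping is closed at the limit and either the multiplier estimates are bounded or NNAMCQ holds.

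## References

[1] Y.-C. Liu, J. Zhang, G.-H. Lin, Stochastic mathematical programs with hybrid equilibrium constraints, Journal of Computational and Applied Mathematics 235 (2011) 3870–3882.

[2] Z.Q. Luo, J.S. Pang, D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, Cambridge, 1996.

[3] S.I. Birbil, G. Gürkan, O. Listes, Solving stochastic mathematical programs with complementarity constraints using simulation, Mathematics of Operations Research 31 (2006) 739–760.

[4] A. Shapiro, H. Xu, Stochastic mathematical programs with equilibrium constraints, modeling and sample average approximation, Optimization 57 (2008) 395–418.

[5] H. Xu, An implicit programming approach for a class of stochastic mathematical programs with complementarity constraints, SIAM Journal on Optimization 16 (2006) 670–696.

[6] H. Xu, D. Zhang, Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications, Mathematical Programming 119 (2009) 371–401.

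[7] A. Shapiro, H. Xu, Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, Journal of Mathematical Analysis and Applications 325 (2007) 1390–1399.

[8] V.I. Norkin, R.J-B. Wets, On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik of Saint Petersburg University, Series 10, no. 3 (2013) 102–111.

[9] A. Wald, Note on the consistency of the maximum likelihood estimate, Annals of Mathematical Statistics 20 (1949) 595–601.

[10] Z. Artstein, R.A. Vitale, A strong law of large numbers for random compact sets, Annals of Probability 3 (1975) 879–882.

[11] J. Milz, Consistency of sample-based stationary points for infinite-dimensional stochastic optimization, arXiv:2306.17032, 2023.

[12] T. Le, Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035, 2026.

[13] J.V. Burke, T. Hoheisel, Epi-convergent smoothing with applications to convex composite functions, arXiv:1208.6591, 2012.

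[14] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM Journal on Matrix Analysis and Applications 17 (1996) 851–868.

[15] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[16] E.J. McShane, The Lagrange multiplier rule, American Mathematical Monthly 80 (1973) 922–925.

[17] Y. Liu, H. Xu, J.J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, Mathematics of Operations Research 36 (2011) 670–694.

[18] R.J. Aumann, Integrals of set-valued functions, Journal of Mathematical Analysis and Applications 12 (1965) 1–12.

[19] J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[20] R.T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Analysis 3 (1979) 145–154.

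[21] R.T. Rockafellar, R.J-B. Wets, Variational Analysis, Springer, Berlin, 1998.
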